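# A Short Proof of the Regret Bound for Parallel Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

How much machinery does the regret guarantee for parallel Gaussian process optimization need? Desautels, Krause and Burdick bounded the regret of their GP-BUCB algorithm under three models of the payoff function. Existing proofs import confidence bounds that rest on discretization, and on Freedman's inequality or the method of mixtures. We give a self-contained proof, with the original constants, that uses none of these. For a payoff drawn from a Gaussian process, we apply Markov's inequality to the volume of the set where optimism fails. For a payoff of bounded RKHS norm, a tangent line to the square root reduces the problem to a scalar martingale.

## 1. Introduction

When experiments run in parallel, some must be chosen before the results of others are known. The GP-BUCB algorithm of Desautels et al. (2012) handles this by combining a posterior mean based on completed experiments with a posterior variance that also counts pending ones. Their main theorem states that if pending experiments carry at most $C$ nats of information, the regret bound is at most $e^C$ times the sequential one.

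The reduction to the sequential setting is short. Most of the work lies in the sequential confidence bounds that it invokes. We keep the usual outer argument, optimism followed by a sum of variances, and replace those confidence bounds using two observations.

- If the largest upper confidence bound misses the optimum by more than $\eta$, the bound fails at *every* $\eta$-optimal decision. These decisions have substantial volume, whereas the failure set has small expected volume. This treats finite and continuous domains together.
- Each observation shrinks the norm in which the estimation error is measured. A smoothed version of that norm is therefore dominated, path by path, by a scalar martingale plus a small drift.

Beyond linear algebra and Gaussian conditioning, we use only Markov's inequality, the Gaussian tail bound and Hoeffding's lemma.

**Related Work** The outer argument is due to Srinivas et al. (2010), following Dani et al. (2008), and was adapted to batches by Desautels et al. (2012; 2014). Lemma 1 below is standard; compare Abbasi-Yadkori et al. (2011) and Calandriello et al. (2020).

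On continuous domains, Srinivas et al. use a sequence of grids, as do recent analyses (Iwazaki, 2025). We instead shrink the domain towards the optimum, a device borrowed from the analysis of universal portfolios by Blum & Kalai (1999).

For RKHS payoffs, Srinivas et al. combine Freedman's inequality with an induction. The shortest treatment of the batch problem that we know, by Chowdhury & Gopalan (2019), instead cites a Hilbert space self-normalized inequality proved by the method of mixtures (see Whitehouse et al., 2023). It uses different exploration weights, which can exceed those of Theorem 1 when the information gain is small. Closest to our Lemma 3 is the work of Martinez-Taboada et al. (2025), who also exploit the shrinking norms, and then apply an inequality of Pinelis (1994). Our tangent line takes the place of that inequality. Pathwise reductions from vector to scalar martingales appear, for a fixed norm, in Rakhlin & Sridharan (2017) and Cutkosky & Mehta (2021). In a different direction, Takeno & Iwazaki (2026) show that batched Thompson sampling needs no initialization phase.

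## 2. Problem Statement and Background

In round $t$ we choose $x_t\in D$, which generates $y_t=f(x_t)+\varepsilon_t$. With $x^*$ a maximizer of $f$, the regret is $R_T=\sum_{t\le T}r_t$, where $r_t=f(x^*)-f(x_t)$. Only $y_1,\dots,y_{\mathrm{fb}[t]}$ are available in round $t$. Here $\mathrm{fb}$ is a fixed nondecreasing map with $\max\{0,t-B\}\le \mathrm{fb}[t]\le t-1$.

**Three Models of the Payoff** Let $k\not\equiv0$ be a kernel, normalized as in Srinivas et al. (2010) so that $k(x,x)\le1$.

1. $D$ is finite, $f\sim\mathcal{GP}(0,k)$, and the noise is independent $\mathcal N(0,\sigma_n^2)$.
2. $D\subseteq[0,l]^d$ is compact and convex, $f$ and the noise are as in case 1, and the sample paths are differentiable with $\Pr\{\sup_D|\partial f/\partial x_j|>L\}\le ae^{-(L/b)^2}$ for all $j$ and $L>0$.
3. $D$ is arbitrary, $f$ is fixed with RKHS norm $\|f\|_k\le M$, and the noise is a martingale difference sequence with $|\varepsilon_t|\le\sigma_n$.

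In every case, let $K_t=[k(x_i,x_j)]_{i,j\le t}$ and $k_t(x)=[k(x_i,x)]_{i\le t}$, and set
$$\mu_t(x)=k_t(x)^\top(K_t+\sigma_n^2I)^{-1}y_{1:t},\qquad \sigma_t^2(x)=k(x,x)-k_t(x)^\top(K_t+\sigma_n^2I)^{-1}k_t(x).$$
In cases 1 and 2, the law of $f(x)$ given $y_{1:t}$ is $\mathcal N(\mu_t(x),\sigma_t^2(x))$. We write $Q(c)$ for the standard normal upper tail, and recall that $Q(c)\le e^{-c^2/2}/(c\sqrt{2\pi})$ for $c>0$.

**Information Gain** For a list $A$ of decisions, with repetitions allowed, put $I(A)=\frac12\log\det(I+\sigma_n^{-2}K_A)$. This is the mutual information $I(f;y_A)$ of the Gaussian model. Its conditional version is $I(A\mid S)=I(S,A)-I(S)$, and $\gamma_T=\sup_{|A|\le T}I(A)$.

The successive Schur complements of $I+\sigma_n^{-2}K_T$ are $q_t=1+\sigma_n^{-2}\sigma_{t-1}^2(x_t)$, so
$$\sum_{t\le T}\log q_t=2I(x_{1:T})\le2\gamma_T. \tag{1}$$
By concavity, $\log q_t\ge\sigma_{t-1}^2(x_t)\log(1+\sigma_n^{-2})$. With $C_1=8/\log(1+\sigma_n^{-2})$, every sequence of decisions therefore satisfies
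$$\sum_{t\le T}\sigma_{t-1}^2(x_t)\le C_1\gamma_T/4. \tag{2}$$

## 3. The GP-BUCB Algorithm

Given deterministic weights $\beta_t>0$, GP-BUCB selects
$$x_t\in\operatorname*{argmax}_{x\in D}\big[\mu_{\mathrm{fb}[t]}(x)+\beta_t^{1/2}\sigma_{t-1}(x)\big].$$
As usual, maximizers are assumed to exist, and ties are broken by a fixed measurable rule. Thus $x_t$ is a function of $y_{1:\mathrm{fb}[t]}$.

**Uncertainty as a Norm** Work in the RKHS of $k$, with $\phi_x=k(x,\cdot)$ and $\phi_i=\phi_{x_i}$. Let $\Phi$ be the operator with columns $\phi_1,\dots,\phi_t$, and define
$$V_t=\mathrm{Id}+\sigma_n^{-2}\Phi\Phi^*,\qquad \langle u,v\rangle_t=\langle u,V_t^{-1}v\rangle .$$
Since $V_t^{-1}=\mathrm{Id}-\Phi(K_t+\sigma_n^2I)^{-1}\Phi^*$, we have $\sigma_t(x)=\|\phi_x\|_t$ and $\mu_t(x)=\langle\phi_x,\sigma_n^{-2}\Phi y_{1:t}\rangle_t$. In case 3, substituting $y_{1:t}=\Phi^*f+\varepsilon_{1:t}$ gives
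$$f(x)-\mu_t(x)=\langle\phi_x,S_t\rangle_t,\qquad S_t=f-\sigma_n^{-2}\sum_{i\le t}\varepsilon_i\phi_i .$$
Writing $N_t=\|S_t\|_t$, we obtain
$$|f(x)-\mu_t(x)|\le N_t\,\sigma_t(x)\quad\text{for all }x\in D. \tag{3}$$

## 4. Regret Bounds

The analysis rests on three lemmas, all proved in Section 5. The first says that an observation shrinks the norm, but not by too much.

**Lemma 1.** *For every $v$, $\ \|v\|_t\le\|v\|_{t-1}\le q_t^{1/2}\|v\|_t$. Moreover, $\|\phi_t\|_t^2\le\sigma_n^2\log q_t$.*

**Optimism Without Grids** The amount by which optimism at level $c$ fails after $s$ observations is the *shortfall*
$$\Delta_s(c)=f(x^*)-\sup_{x\in D}\,[\mu_s(x)+c\,\sigma_s(x)],$$
which is nonincreasing in $c$. Let $G_\eta=\{x:f(x)\ge f(x^*)-\eta\}$.

**Lemma 2.** *In cases 1 and 2, for any fixed probability measure $\nu$ on $D$, any $s,c,\eta\ge0$ and any $v>0$,*
$$\Pr\{\Delta_s(c)>\eta\ \text{ and }\ \nu(G_\eta)\ge v\}\le Q(c)/v .$$

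**Concentration Without Mixtures** In case 3, inequality (3) leaves only the number $N_s$ to control.

**Lemma 3.** *In case 3, for $s\ge1$ and $u>0$,*
$$\Pr\{N_s>M+2\sqrt{\gamma_s}+u\}\le e^{-u^2/(4\gamma_s)} .$$

**The Main Theorem** Fix $\delta\in(0,1)$. In the three cases, respectively, define
$$\alpha_t=2\log\frac{|D|t^2\pi^2}{6\delta},\qquad \alpha_t=2\log\frac{t^2}{p}+2d\log(\lambda t^2),\qquad \alpha_t=2M^2+300\gamma_t\log^3\frac t\delta,$$
where $p=3\delta/(2\pi^2)$ and $\lambda=dbl\sqrt{\log(4da/\delta)}$. These formulas are undefined at $t=0$, so we set $\alpha_0=\alpha_1$. We take $\alpha_1>0$, as the selection rule requires.

**Theorem 1** (Desautels et al., 2012). *In any of the three cases, suppose that for all $t$,*
$$\sup_{|A|\le B-1}I(A\mid x_{1:\mathrm{fb}[t]})\le C. \tag{4}$$
*Run GP-BUCB with any weights satisfying $e^{2C}\alpha_{\mathrm{fb}[t]}\le\beta_t\le e^{2C}\alpha_t$. Then*
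$$\Pr\Big\{R_T\le\sqrt{C_1Te^{2C}\alpha_T\gamma_T}+2\quad\forall\,T\ge1\Big\}\ge1-\delta .$$

We allow a range of weights in order to cover both published forms of the theorem. The journal version (Desautels et al., 2014) takes
$$\beta_t=e^{2C}\alpha_{\mathrm{fb}[t]+1}\ \ \text{(cases 1 and 3)},\qquad \beta_t=e^{2C}\alpha_t\ \ \text{(case 2)}. \tag{5}$$
Section 5 proves this form completely.

The 2012 statement takes $\beta_t=e^{2C}\alpha_{\mathrm{fb}[t]}$. Section 5 also covers this choice in case 1, and in case 3 for $\delta\le3/4$. The Appendix covers everything that remains. In case 2, that is more than the grid argument delivers: with these weights its additive error is $\sum_t\mathrm{fb}[t]^{-2}$ rather than $2$, and this sum is at least $B$ if $\mathrm{fb}[2]=\dots=\mathrm{fb}[B+1]=1$.

**Initialization** The same proof yields a multiplier that does not depend on $B$.

**Corollary 1.** *Fix $n\ge1$. Let $\mathrm{fb}[t]=0$ for $t\le n$, and $\mathrm{fb}[t]\ge\max\{n,t-B\}$ for $t>n$. Use the weights (5) with $C=(B-1)\gamma_n/n$, without assuming (4). Then the conclusion of Theorem 1 holds with $2n\|f\|_\infty$ added to the bound.*

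Any $n$ with $(B-1)\gamma_n\le n$ thus gives a multiplier of at most $e$. Desautels et al. (2012) tabulate initialization sizes for specific kernels.

## 5. Proofs

**Proof of Lemma 1.** The rank-one update formula for $V_t^{-1}$ gives
$$\|v\|_t^2=\|v\|_{t-1}^2-\frac{\langle v,\phi_t\rangle_{t-1}^2}{\sigma_n^2q_t}.$$
By Cauchy–Schwarz, the subtracted term lies between $0$ and $(1-1/q_t)\|v\|_{t-1}^2$. Taking $v=\phi_t$ gives $\|\phi_t\|_t^2=\sigma_n^2(1-1/q_t)\le\sigma_n^2\log q_t$. ∎

**Proof of Lemma 2.** Let $F=\{x:f(x)>\mu_s(x)+c\sigma_s(x)\}$. Each fixed $x$ belongs to $F$ with probability at most $Q(c)$, so $\mathbb E\,\nu(F)\le Q(c)$. If $\Delta_s(c)>\eta$, then $G_\eta\subseteq F$. Apply Markov's inequality to $\nu(F)$. ∎

**Proof of Lemma 3.** Let $\xi_i=-\sigma_n^{-2}\varepsilon_i\langle S_{i-1},\phi_i\rangle_i$. Expanding $\|S_i\|_i^2$ and using Lemma 1 gives
$$N_i^2\le N_{i-1}^2+2\xi_i+\log q_i,\qquad |\xi_i|\le N_{i-1}\sqrt{\log q_i}.$$
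Put $P_i=\sqrt{N_i^2+\gamma_s}$. The square root lies below its tangent, so
$$P_i-P_{i-1}\le\frac{N_i^2-N_{i-1}^2}{2P_{i-1}}\le\frac{\xi_i}{P_{i-1}}+\frac{\log q_i}{2\sqrt{\gamma_s}} .$$
Sum over $i\le s$, using (1) and $P_0\le M+\sqrt{\gamma_s}$. This yields
$$N_s\le M+2\sqrt{\gamma_s}+Z,\qquad Z=\sum_{i\le s}\xi_i/P_{i-1}.$$

Given $\varepsilon_{1:i-1}$, the number $q_i$ is fixed, and the $i$th term of $Z$ has mean zero and absolute value at most $\sqrt{\log q_i}$. Hoeffding's lemma states that $\mathbb Ee^{\theta Y}\le e^{\theta^2h^2/2}$ whenever $\mathbb EY=0$ and $|Y|\le h$. Applied term by term, it gives
$$\mathbb E\exp\Big(\theta Z-\tfrac{\theta^2}2\sum_{i\le s}\log q_i\Big)\le1 .$$
By (1), $\mathbb Ee^{\theta Z}\le e^{\theta^2\gamma_s}$. Apply Markov's inequality with $\theta=u/(2\gamma_s)$. ∎

**Proof of Theorem 1.** Write $s=\mathrm{fb}[t]$. By (1) and (4), $\prod_{s<i<t}q_i\le e^{2C}$, so Lemma 1 gives
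$$\sigma_s(x)\le e^C\sigma_{t-1}(x)\quad\text{for all }x. \tag{6}$$
Define, with $0/0=0$,
$$c_t=e^{-C}\sqrt{\beta_t}\in[\sqrt{\alpha_s},\sqrt{\alpha_t}],\qquad w_t=e^C\sigma_{t-1}(x_t),\qquad z_t=\frac{(\mu_s(x_t)-f(x_t))_+}{\sigma_s(x_t)} .$$
By (6) and the selection rule,
$$\sup_x\,[\mu_s(x)+c_t\sigma_s(x)]\le\mu_s(x_t)+c_tw_t\le f(x_t)+(c_t+z_t)w_t .$$
This gives the first inequality below. The second follows from (2) and Cauchy–Schwarz.
$$r_t\le\Delta_s(c_t)+(c_t+z_t)w_t,\qquad \sum_{t\le T}w_t\le W_T:=\tfrac12\sqrt{C_1Te^{2C}\gamma_T}. \tag{7}$$

Our target is $R_T\le2\sqrt{\alpha_T}\,W_T+2$. Since $\alpha_t$ is nondecreasing, it suffices to show that $\Delta_s(c_t)\le t^{-2}$ and $z_t\le\sqrt{\alpha_t}$ in every round. In cases 1 and 2, conditioning on $y_{1:s}$, which determines $x_t$, shows that $\Pr\{z_t>c\}\le Q(c)$ for $c\ge0$.

*Case 1.* We may assume $|D|\ge2$. Then $\alpha_1>2$, so $Q(\sqrt{\alpha_t})\le e^{-\alpha_t/2}/3$. Also $\sum_{t\ge1}|D|e^{-\alpha_t/2}=\delta$. Apply Lemma 2 with $\nu$ uniform, $\eta=0$ and $v=1/|D|$. It gives $\Delta_s(\sqrt{\alpha_s})\le0$ for all $s\ge0$, except with probability $2\delta/3$. Further, $z_t\le\sqrt{\alpha_t}$ for all $t$, except with probability $\delta/3$.

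*Case 2.* Let $E$ be the event that all partial derivatives are bounded in absolute value by $\lambda/(dl)$ on $D$. Then $\Pr(E^c)\le\delta/4$. Let $\nu$ be normalized volume on $D$, measured in its affine hull. For $0<h\le1$, the set $x^*+h(D-x^*)$ lies in $D$ and has measure at least $h^d$. On $E$ it is contained in $G_{\lambda h}$. Hence, for $0<\eta\le\lambda$ and $0<\zeta\le p$, Lemma 2 gives
$$\Pr\{E\text{ and }\Delta_s(c)>\eta\}\le\zeta/4\quad\text{whenever}\quad c\ge\sqrt{2\log(1/\zeta)+2d\log(\lambda/\eta)}. \tag{8}$$
The factor $1/4$ comes from $c^2\ge2\log(1/p)>3$.

Now let $\beta_t=e^{2C}\alpha_t$. If $t^{-2}>\lambda$, then $r_t\le\lambda<t^{-2}$ on $E$, and this round needs no further argument. Otherwise, (8) with $\eta=t^{-2}$ and $\zeta=p/t^2$ controls the shortfall, and $\Pr\{z_t>\sqrt{\alpha_t}\}\le p/(4t^2)$. The total failure probability is at most $\delta/4+\sum_tp/(2t^2)<\delta$.

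*Case 3.* For $s\ge2$ put $\rho_s=\sqrt{32\gamma_s\log(s/\delta)}$. Then $2\sqrt{\gamma_s}\le\rho_s/2$, so Lemma 3 gives $\Pr\{N_s>M+\rho_s\}\le(\delta/s)^2$. Also $(M+\frac43\rho_s)^2\le2M^2+114\gamma_s\log(s/\delta)\le\alpha_s$, because $300\log^22>114$. Thus, with probability at least $1-\delta$,
$$N_s\le M+\rho_s\le M+\tfrac43\rho_s\le\sqrt{\alpha_s}\quad\text{for all }s\ge2. \tag{9}$$
The first two values need no concentration. We have $N_0\le M$, and the triangle inequality and Lemma 1 give
$$N_1\le M+\sqrt{2\gamma_1}\le M+\rho_2/3. \tag{10}$$
Hence $N_1\le\sqrt{\alpha_2}$, and even $N_1\le\sqrt{\alpha_1}$ if $\delta\le3/4$. So $N_{\mathrm{fb}[t]}\le c_t$ in every round, provided that the weights are (5) or that $\delta\le3/4$. By (3), $\Delta_s(c_t)\le0$ and $z_t\le c_t\le\sqrt{\alpha_t}$.

The remaining choices of weights are treated in the Appendix. ∎

**Proof of Corollary 1.** The first $n$ decisions maximize the variance. For $j\le n<i$, this gives $\sigma_{i-1}(x_i)\le\sigma_{j-1}(x_i)\le\sigma_{j-1}(x_j)$, so $\log q_i\le2\gamma_n/n$ by (1). Thus (6) holds for all $t>n$, and the preceding proof applies to these rounds. Each earlier round costs at most $2\|f\|_\infty$. ∎

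## 6. Conclusions

We have proved the GP-BUCB regret bound from elementary facts, in all three payoff models and with unchanged constants. A volume estimate replaces discretization in the Bayesian models. The two sides of one norm comparison control the delay and the estimation error in the RKHS model. Taking $B=1$ and $C=0$ gives the corresponding bound for sequential GP-UCB by the same argument.

## Appendix: Weights Indexed by the Feedback

We complete cases 2 and 3 assuming only $\sqrt{\alpha_{\mathrm{fb}[t]}}\le c_t\le\sqrt{\alpha_t}$. The earliest rounds may now be insufficiently optimistic, and we show that the bound has room to absorb this. Let $m=\sigma_0(x_1)=\max_x\sigma_0(x)$.

**Lemma 4.** $W_T^2\ge T\min\{T,2B-1\}\,m^2$.

*Proof.* Let $\omega=m^2/\sigma_n^2$ and $n=\min\{T,2B-1\}$. Condition (4) at $t=1$, applied to $B-1$ copies of $x_1$, gives $e^{2C}\ge1+(B-1)\omega$. Apply (2) to $n$ copies of $x_1$ and use convexity:
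$$\frac{C_1\gamma_T}4\ge\sum_{j=0}^{n-1}\frac{m^2}{1+j\omega}\ge\frac{nm^2}{1+(n-1)\omega/2}\ge e^{-2C}nm^2 .\qquad∎$$

**Case 3** Work on the event (9), and take $T\ge2$, since round 1 is already covered. The shortfall can be positive only when $\mathrm{fb}[t]=1$, which happens in at most $\min\{T,B\}$ of the first $T$ rounds. By (3) and (10), it is then at most $\rho_Tm/3$. By Lemma 4, these shortfalls sum to at most $\rho_TW_T/3$. Since $z_t\le M+\rho_T$ for $t\le T$, (7) and (9) give
$$R_T\le\big(\sqrt{\alpha_T}+M+\tfrac43\rho_T\big)W_T\le2\sqrt{\alpha_T}\,W_T .\qquad∎$$

**Case 2** Put $\psi_t=2\log(t^{4/3}/p)$ and $\kappa_t=\psi_t+2d\log(\lambda t)$. We require $E$ and the following four statements.

- (a) $z_t\le\sqrt{\psi_t}$ for all $t$.
- (b) $\|f\|_\infty\le\sqrt{\kappa_t}\,m+1/t$ for all $t$ with $1/t\le\lambda$.
- (c) $\Delta_s(\sqrt{\alpha_s})\le s^{-2}$ for all $s\ge1$ with $s^{-2}\le\lambda$.
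- (d) $\Delta_s\big(\sqrt{\alpha_s+2d\log(4B)}\big)\le1/(4B)$ for all $s\ge0$, if $1/(4B)\le\lambda$.

Statement (a) is a Gaussian tail bound. The others are instances of (8), applied for (b) to $f$ and $-f$ with $s=0$. Since $\sum_t t^{-4/3}\le4$, the total failure probability is at most $\delta/4+(4+8+2+3)p/4<\delta$.

Assume that all these statements hold, yet $R_T>2\sqrt{\alpha_T}\,W_T+2$ for some $T$. As $r_t\le\lambda$ on $E$, we have $\lambda T>2$, and so $\psi_T\le\kappa_T\le\alpha_T$. We bound $R_T$ in two ways.

First, (b) gives $R_T\le2\sqrt{\kappa_T}\,Tm+2$. Therefore
$$\sqrt{\kappa_T}\,Tm>\sqrt{\alpha_T}\,W_T. \tag{11}$$
In particular $Tm>W_T$. Lemma 4 then forces $T\ge2B$ and $W_T^2\ge2T(B-1)m^2$.

Second, let $X=2d\log(2T)\ge2d\log(4B)$ and $g=X/\sqrt{\alpha_1+X}$. We claim that for $t\le T$,
$$r_t-(\sqrt{\alpha_T}+\sqrt{\psi_T})\,w_t\le\begin{cases}1/T,&t=1,\\ 1/(4B)+gm,&2\le t\le B,\\ (t-B)^{-2},&t>B.\end{cases}$$
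The first line follows from (a), (b) and $w_1\ge m$. The second follows from (7), (a) and (d): we have $\sqrt{\alpha_s+X}-\sqrt{\alpha_s}\le g$, and lowering $c$ by $g$ raises $\Delta_s(c)$ by at most $gm$. The third follows from (7), (a) and (c), since $\mathrm{fb}[t]\ge t-B$. Where the proviso in (c) or (d) fails, the claim follows directly from $r_t\le\lambda$.

Because $1/T\le\sum_{j\ge T}j^{-2}$, the terms on the right other than $gm$ sum to at most $\pi^2/6+1/4<2$. Our assumption on $R_T$ thus implies
$$(B-1)\,gm>(\sqrt{\alpha_T}-\sqrt{\psi_T})\,W_T. \tag{12}$$

Multiply (11) by (12), and use $W_T^2\ge2T(B-1)m^2$ and $\lambda T>2$:
$$g\sqrt{\kappa_T}>2\sqrt{\alpha_T}\,(\sqrt{\alpha_T}-\sqrt{\psi_T})\ge\alpha_T-\psi_T=\tfrac43\log T+2d\log(\lambda T^2)>\tfrac43\log T+X .$$
On the other hand, $\kappa_T\le\alpha_1+X+\frac83\log T$, so
$$g\sqrt{\kappa_T}\le X\sqrt{1+\frac{\frac83\log T}{\alpha_1+X}}\le X+\tfrac43\log T .$$
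This contradiction completes the proof of Theorem 1. ∎
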